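# Features are not fate: the price of positive transfer in linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the deep linear model of Tahir, Ganguli and Rotskoff, fine-tuning is worse than training from scratch once the angle $\theta$ between the source and target tasks exceeds $60^\circ$. We determine how far a task-independent initialization can improve this result, and at what cost. Suppose the target task provides $n=\gamma d$ samples in dimension $d$, with $\gamma$ small. For a two-layer network that starts from the zero function, any fixed improvement on the transferability $2\cos\theta-1$ requires an initial condition number of
$$\exp\Big(\Omega\big(\sqrt{d/n}\,\log(d/n)\big)\Big).$$
This holds for every width, scale, pair of layer learning rates and stopping time. The rate is sharp: at this conditioning, ordinary gradient flow comes arbitrarily close to the best transferability of any interpolator, $(1-\gamma)\cos^2\theta$, at all angles at once. Three layers do the same with conditioning polynomial in $d/n$, which gives an exponential depth separation between networks that express the same functions. We also construct two pretrained networks with the same function, arbitrarily close normalized kernels, and transferabilities of opposite sign.

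## 1. Introduction

Pretraining can hurt, and solvable models let us ask whether the damage is avoidable. Tahir et al. (2025) pretrain a deep linear network from vanishing weights on a linear source task, then fine-tune it on $\gamma d$ samples of a target task at angle $\theta$. For $\gamma<1$, they obtain a gain over scratch training of
$$(1-\gamma)(2\cos\theta-1). \tag{1}$$
This is negative for $\theta>60^\circ$, although the source still carries information about the target. They argue that the pretrained features govern transfer. They also suggest, from experiments on linear transfer, that networks between the lazy and rich regimes may transfer more flexibly.

We keep their data model and training algorithm and let the initialization vary, with no assumption of smallness, balance or isotropy. No formula for the fine-tuned predictor is available in this generality. Nevertheless, in the low data regime we can locate the threshold at which (1) stops being the best possible.

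### Related work

**Fine-tuning in solvable models.** Shachaf et al. (2021) find the limit of fine-tuning for balanced linear networks of any depth. Azulay et al. (2021) and Kunin et al. (2024) derive the implicit bias for a single neuron and for structured imbalance. Tu et al. (2024) describe wide Gaussian networks between the lazy and rich regimes. Anguita et al. (2026) study how the initialization before pretraining affects fine-tuning in diagonal networks. These works treat particular families of initializations, while our lower bound allows an arbitrary spectrum.

**Optimal transfer.** Negative transfer can be avoided by changing the algorithm. Dar et al. (2021) derive an optimal linear transfer estimator. Lauditi et al. (2025) train a new readout on frozen features, and their noiseless risk tends to the optimum of Lemma 3.1 as the learned spike grows. Kumar et al. (2022) advocate linear probing followed by fine-tuning. Our construction makes unmodified gradient flow carry out their two stages. In a different setting, Sweeney (2026) shows that representation similarity does not determine the Fisher alignment of two tasks.

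**Learning dynamics.** We use the conservation of layer imbalance (Arora et al., 2018; Du et al., 2018). Stacking two layers into one linear equation goes back to Fukumizu (1998), and the associated indefinite form is used by Zhang and Peyré (2026). The construction builds on an observation of Kunin et al. (2024): a neuron with large input weights fits its output weight quickly and rotates slowly.

### Our contributions

- We prove that two-layer networks with zero initial output cannot improve on (1) at small $\gamma$ unless their condition number is exponential in $\gamma^{-1/2}\log(1/\gamma)$.
- We give an initialization with matching condition number for which fine-tuning is nearly optimal at every angle.
- We show that the pretrained function and the dominant feature space do not determine the sign of transfer.
- We show that a third layer reduces the required conditioning to a polynomial in $1/\gamma$.

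## 2. General theoretical setting

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The source vector $\beta_s$ is uniform on the unit sphere of $\mathbb R^d$. The target is
$$\beta_t=\cos\theta\,\beta_s+\sin\theta\,\nu,$$
where $\nu$ is uniform among unit vectors orthogonal to $\beta_s$. The initial weights are fixed before the tasks are drawn. The target data are $X\in\mathbb R^{n\times d}$ and $y=X\beta_t+\sigma\xi$, where $X$ and $\xi$ have independent standard normal entries. Let $P$ project onto the row space of $X$, and let $P_\perp=I-P$.

The network computes $x^T\beta$ with $\beta=W_1\cdots W_L$. It is pretrained to convergence by gradient flow on $\frac12|\beta-\beta_s|^2$. All layers are then fine-tuned by gradient flow on
$$\mathcal L(\beta)=\frac1{2d}|X\beta-y|^2 .$$
The normalization only sets the unit of time. We call the limiting predictor $\beta_{\rm ft}$.

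The baseline is that of Tahir et al.: the minimum norm interpolator $\beta_{\rm sc}=X^+y$, which scratch training finds from vanishing weights. The *transferability* of a predictor is
$$\mathcal T(\hat\beta)=|\beta_{\rm sc}-\beta_t|^2-|\hat\beta-\beta_t|^2 .$$
We take $n,d\to\infty$ with $n/d\to\gamma\in(0,1)$. Rather than averaging $\mathcal T$, we bound it with probability tending to one (w.h.p.). Formula (1) serves only as a benchmark, and no proof depends on it.

An initialization has *zero output* if $W_1\cdots W_L=0$. Examples are any network with a zero head, and any two-layer network whose neurons are duplicated with opposite output signs. Let $s_1\ge\dots\ge s_d$ be the singular values of the initial $W_1$, padded with zeros. Its condition number is $s_1/s_d$, which is infinite if the rank is below $d$. Finally, set
$$\psi(\gamma)=\gamma^{-1/2}\log(1/\gamma).$$

## 3. Two-layer networks: a sharp threshold

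### 3.1 Transferability has a ceiling

We begin with the information-theoretic limit, which follows from a standard symmetry argument.

**Lemma 3.1.** *If $\hat\beta$ is any function of $(\beta_s,X,y)$ with $X\hat\beta=y$, then w.h.p.*
$$\mathcal T(\hat\beta)\le(1-\gamma)\cos^2\theta+o(1).$$

The proof is in Appendix B.2. The ceiling is attained by $\beta_{\rm sc}+\cos\theta\,P_\perp\beta_s$, whereas (1) is the transferability of $\beta_{\rm sc}+P_\perp\beta_s$. To close the gap, the network must shrink its source predictor in directions that the target data never probe.

### 3.2 Moderately conditioned initializations cannot fix negative transfer

**Theorem 3.2.** *For every $\delta\in(0,1)$ and $\sigma\ge0$ there are an integer $C_*$ and constants $c_*,\gamma_*>0$ such that the following holds for $\gamma\le\gamma_*$ and every $\theta$. Initialize a two-layer network of any width with zero output and $W_1\neq0$. Suppose that*
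$$s_1\le c_*\gamma^{-1/4}\qquad\text{or}\qquad s_{C_*n}\ge e^{-c_*\psi(\gamma)}. \tag{2}$$
*Let $\hat\beta$ be any point or limit point of the fine-tuning trajectory, selected as a function of $(\beta_s,X,y)$. Then w.h.p.*
$$\mathcal T(\hat\beta)\le 2\cos\theta-1+\delta .$$
*Condition (2) holds whenever $W_1$ has condition number at most $e^{c_*\psi(\gamma)}$.*

The proof is in Appendix B.3. The initialization may be tuned to $\gamma$, $\theta$ and $\sigma$. Since the scales of both layers are free, the theorem covers the lazy regime, the rich regime and everything between them.

Layer learning rates $\eta_1,\eta_2$ shared by the two phases are also covered. They are equivalent to multiplying $W_1$ and dividing $W_2$ by $(\eta_2/\eta_1)^{1/4}$, which preserves the condition number. The proof further extends to Gaussian first layers of any variance and width at least $C_*n$, with an arbitrary head, provided pretraining converges to $\beta_s$.

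The rate has a simple informal explanation. Shrinking the source predictor requires a tangent kernel whose spike along $\beta_s$ is about $1/\gamma$ times its bulk. A mode with squared singular value $\lambda$ that carries the source contributes $\lambda$ to the spike and, through its output weight, $1/\lambda$ to the bulk. Hence $\lambda\gtrsim\gamma^{-1/2}$, and only $O(n)$ modes can be this large. These modes start with an $O(\gamma)$ share of the source and grow at rate $1/\lambda$, so they need time $\psi(\gamma)$ to acquire it. Small modes grow at a constant rate. They acquire the source first unless they start exponentially small in $\psi(\gamma)$.

### 3.3 Two-scale initializations reach the ceiling

**Theorem 3.3.** *For every $\delta\in(0,\frac12]$ and $\sigma\ge0$ there is a constant $C^*$ with the following property. For each $\gamma_0\in(0,\frac12]$ there is a two-layer initialization with zero head and condition number at most $e^{C^*\psi(\gamma_0)}$ such that, for every $\gamma\in[\gamma_0,1-\delta]$ and every $\theta$, w.h.p. fine-tuning converges to an interpolator with*
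$$|\beta_{\rm ft}-\beta_{\rm sc}-\cos\theta\,P_\perp\beta_s|\le\delta,\qquad \mathcal T(\beta_{\rm ft})\ge(1-\gamma)\cos^2\theta-\delta. \tag{3}$$

The initialization is given in Appendix A and analyzed in Appendix B.4. Its first layer has a small fraction of large singular values, and all others equal a tiny number $\epsilon$.

During pretraining, the large block slowly rotates until it nearly contains $\beta_s$. The tiny block grows in the meantime, and $\epsilon$ is chosen so that it ends small but no longer negligible. During fine-tuning, the head of the large block acts as a linear probe and finds the coefficient $\cos\theta$. The small block then fits the remaining error before the large block can rotate away.

### 3.4 Features do not determine the sign of transfer

The *feature kernel* of a two-layer network is $W_1W_1^T$. Its *tangent kernel* is $W_1W_1^T+|W_2|^2I$.

**Theorem 3.4.** *Fix $\sigma\ge0$, $\gamma,\delta\in(0,\frac12]$ and $\theta\in[0,\pi/2)$. There are two two-layer initializations, within $\delta$ of each other in operator norm, such that w.h.p.:*

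1. *Both pretrained networks compute $\beta_s$ exactly.*
2. *After division by a common constant, their feature kernels and tangent kernels all lie within $\delta$ of the same nonzero orthogonal projection, in operator norm.*
3. *The first has $\mathcal T(\beta_{\rm ft})\ge(1-\gamma)\cos^2\theta-\delta$, and the second has $\mathcal T(\beta_{\rm ft})\le(1-\gamma)(2\cos\theta-1)+\delta$.*

The proof is in Appendix B.5. For $60^\circ<\theta<90^\circ$ and small $\delta$, the two transferabilities have opposite signs. Thus no score that is uniformly continuous in the normalized kernels can approximate fine-tuning transferability, even if it knows both tasks. The outcome is decided by weights that contribute almost nothing to the representation.

## 4. Three-layer networks

Tahir et al. caution that linear networks may miss effects related to depth separation, since their expressiveness does not depend on depth. Their ability to transfer does depend on it.

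**Theorem 4.1.** *For every $\delta\in(0,\frac12]$ and $\sigma\ge0$ there is a constant $C^*$ with the following property. For each $\gamma_0\in(0,\frac12]$ there is a three-layer initialization with zero head, widths at most $2d$, and all singular values of $W_1$ and $W_2$ in $[\gamma_0^{C^*},\gamma_0^{-C^*}]$, such that (3) holds w.h.p. for every $\gamma\in[\gamma_0,1-\delta]$ and every $\theta$.*

This is proved together with Theorem 3.3. With two layers, a single singular value sets both the strength of the spike and the time needed to align it. A middle layer separates these roles. It amplifies the spike by $1/\gamma_0$, while alignment takes only $O(\log(1/\gamma_0))$ growth times of the small block.

To state the separation, fix $\theta$, $\sigma$ and a level $t$ with $2\cos\theta-1<t<\cos^2\theta$. For $60^\circ<\theta<90^\circ$ one may take $t=0$. Let $\chi_L(\gamma)$ be the infimum of those $\chi$ for which some zero-output initialization of depth $L$, with weight matrices of condition number at most $\chi$, achieves $\mathcal T(\beta_{\rm ft})>t$ w.h.p. Theorems 3.2, 3.3 and 4.1 give, as $\gamma\to0$,
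$$\chi_2(\gamma)=\exp\Big(\Theta\big(\gamma^{-1/2}\log(1/\gamma)\big)\Big),\qquad \chi_3(\gamma)\le\gamma^{-O(1)} .$$

## 5. Conclusion

When target data are scarce, the $60^\circ$ boundary holds for a very large class of two-layer initializations. It can be moved arbitrarily close to $90^\circ$, at a cost in conditioning that is exponential with two layers and at most polynomial with three.

The lower bound concerns small $\gamma$, and for general spectra it assumes zero initial output. The constructions need a finely tuned $\epsilon$, so they are not practical prescriptions. We have not shown that polynomial conditioning is necessary with three layers, and we make no claim about nonlinear networks.

## Appendix A. The initializations

Throughout the appendices, $C$, $c$ and the constants in $O(\cdot)$ depend only on $\delta$ and $\sigma$, unless stated otherwise. The integer $K$ is chosen large after these constants. For a vector or matrix, $O(\cdot)$ bounds its norm.

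Let $a=\sqrt{\gamma_0}$ if $L=2$, and $a=1$ if $L=3$. Define
$$M=\frac{K^2}{\sqrt a},\qquad B=\frac a{\sqrt{\gamma_0}},\qquad q_*=\frac{\sqrt a}K,\qquad \kappa=\frac{\gamma_0}{K^2},\qquad k=\lfloor\kappa d\rfloor .$$
Let $U_0\in\mathbb R^{d\times k}$ have orthonormal columns. The initializations are
$$L=2:\quad W_1=[MU_0,\ \epsilon I_d],\quad W_2=0,$$
$$L=3:\quad W_1=N^{-1}[MU_0,\ \epsilon I_d],\quad W_2=N^2\,\mathrm{diag}(BI_k,I_d),\quad W_3=0 .$$
The numbers $N$ and $\epsilon$ are fixed in Appendix B.4. They do not depend on $d$, $\gamma$ or $\theta$.

For $L=2$, rotating the hidden layer and deleting zero neurons gives an equivalent square $W_1$. It satisfies $W_1^TW_1-W_2W_2^T\succeq\epsilon^2I$, which is the initialization assumption of Tahir et al. without their limit of vanishing scale.

## Appendix B. Proofs

### B.1 Preliminaries

We use four probabilistic facts.

**(F1)** For $m\ge m'$, the singular values of an $m\times m'$ standard Gaussian matrix lie within $\sqrt{m'}+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35).

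**(F2)** Let a unit vector $x\in\mathbb R^d$ and a rank $m$ orthogonal projection $\Pi$ be independent, with one of them uniformly distributed. Then $|\Pi x|^2=m/d+o(1)$ in probability, since this Beta variable has variance at most $1/d$.

**(F3)** Let $\mathcal S$ be a subspace independent of $X$, of dimension at most $2n/K^2$. Then w.h.p.
$$|x^TPx'-\gamma\,x\cdot x'|\le C\gamma|x||x'|/K\qquad\text{for all }x,x'\in\mathcal S .$$
By rotation invariance, we may take $P$ to be a coordinate projection and $\mathcal S$ the column span of a Gaussian matrix. Apply (F1) to that matrix and to its first $n$ rows, and polarize.

**(F4)** Let $\Pi$ project onto $(\mathrm{row}\,X+\mathbb R\beta_s)^\perp$, and let $x$ be a function of $(\beta_s,X,y)$. Then, in probability,
$$|\Pi\nu|^2=1-\gamma+o(1),\qquad \Pi\nu\cdot x=o(1)|\Pi x| .$$
Indeed, conditioning on $\beta_s,X,\xi$ and $(I-\Pi)\nu$ fixes $x$ and leaves the direction of $\Pi\nu$ uniform. Both claims follow from (F2).

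The loss decreases during fine-tuning, so w.h.p. $|X\beta|\le|y|+|X\beta_s-y|\le C\sqrt n$ at all times. For $\gamma\le1-\delta$, (F1) then gives
$$|P\beta|\le C\sqrt\gamma\quad\text{throughout fine-tuning},\qquad |\beta_{\rm sc}|\le C\sqrt\gamma. \tag{4}$$

Let $r$ be the negative gradient of the loss with respect to $\beta$. Thus $r=\beta_s-\beta$ in pretraining and $r=X^T(y-X\beta)/d$ in fine-tuning. A two-layer network $(W,w)$ obeys $\dot W=rw^T$ and $\dot w=W^Tr$. Its stacked matrix $\binom{W}{w^T}$ is therefore multiplied on the left by the solution of
$$\dot\Gamma=\begin{pmatrix}0&r\\ r^T&0\end{pmatrix}\Gamma,\qquad \Gamma(0)=I,\qquad \Gamma=\begin{pmatrix}G&\pi\\ \omega^T&\tau\end{pmatrix}.$$
With $J=\mathrm{diag}(I_d,-1)$, differentiation shows $\Gamma^TJ\Gamma=J$, and hence also $\Gamma J\Gamma^T=J$. It follows that
$$G^TG=I+\omega\omega^T,\qquad G\omega=\tau\pi,\qquad \tau=\sqrt{1+|\omega|^2}=\sqrt{1+|\pi|^2}. \tag{5}$$
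Write $A=WW^T$, $S=|w|^2$ and $\beta=Ww$ at the starting time. By (5), the later predictor is
$$\beta'=(GW+\pi w^T)(W^T\omega+\tau w)=G\Big[(A+SI)\omega+\tau\beta+\frac{\beta\cdot\omega}{\tau}\,\omega\Big]. \tag{6}$$
If $r$ stays in the row space of $X$, then $P\omega=\omega$, $GP=PG$ and $GP_\perp=P_\perp$.

### B.2 Proof of Lemma 3.1

An interpolator has $P\hat\beta=\beta_{\rm sc}$, so
$$\mathcal T(\hat\beta)=|P_\perp\beta_t|^2-|P_\perp(\beta_t-\hat\beta)|^2. \tag{7}$$
The first term tends to $1-\gamma$. By (F4), the subtracted term is at least
$$|\sin\theta\,\Pi\nu-\Pi\hat\beta|^2\ge(1-\gamma)\sin^2\theta-o(1).\qquad\blacksquare$$

### B.3 Proof of Theorem 3.2

Take $K\ge40$, and set $C_*=3K^4$ and $c_*=1/(100K)$. We choose $\gamma_*$ small after $K$. Once $c_*\gamma_*^{-1/4}\ge1$, the last assertion of the theorem is immediate: if the first alternative in (2) fails, then $s_1\ge1$, and so $s_d\ge e^{-c_*\psi(\gamma)}$.

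Add zero neurons so that the width exceeds $d$. The matrix $D=W^TW-ww^T$ is conserved. Work in its eigenbasis, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Put $S=|w|^2$ and $\mu_i=\lambda_i+S$. Since $0\preceq W^TW\preceq D+SI$,
$$\mu_i\ge0,\qquad |Wx|^2\le\sum_i\mu_ix_i^2,\qquad |\beta|^2=\sum_i\mu_iw_i^2. \tag{8}$$

**Part 1: how pretraining divides the source among modes.**

Let $S_0$ be the initial value of $S$. Zero output implies that $\lambda_i=s_i^2$ for $i\le d$ and that the least eigenvalue is $-S_0$. In particular $S\ge S_0$.

In pretraining, $\dot r=-(WW^T+SI)r$, so $|r|\le1$ and $|\beta|\le2$. By (8), $S(S-S_0)\le4$, and therefore $S\le S_0+2$.

Almost surely $W^T\beta_s\ne0$ initially, so $|r(1)|<1$. From then on $|\beta|$ is bounded below, and so is $S$, because $|\beta|^2\le(\lambda_1+S)S$. Thus $r$ decays exponentially and the weights converge. Define
$$\phi_i=\lim_{t\to\infty}\mu_iw_i^2,\qquad Z=\int_0^\infty|r|^2\,dt .$$
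The shares $\phi_i$ are nonnegative and sum to one. Let $m_i$ be the coordinate of $\beta_s$ along the $i$th left singular vector of the initial $W$.

**Lemma B.1.** *If $\lambda_i\ge2$, then $\phi_i\le2m_i^2e^{4Z/\lambda_i}$. If $\lambda_i>0$ and $Z\ge1$, then*
$$\phi_i\ge\frac{\lambda_im_i^2}{2(\lambda_i+4)}\exp\frac{2(Z-1)}{\lambda_i+4}.$$

*Proof.* Drop the index $i$, and let $h=(W^T\beta_s)_i$. Then
$$\dot w=h-\mu w,\qquad \dot h=(r\cdot\beta_s)w,\qquad w(0)=0,\qquad h(0)^2=\lambda m^2 .$$
Also $\dot\mu=\dot S=2\beta\cdot r$, so $r\cdot\beta_s=|r|^2+\dot S/2$. Define
$$E=w\dot w+\frac\mu2w^2=\frac{h^2-\dot w^2}{2\mu},\qquad Y=\frac{h^2}\mu-E=\frac{h^2+\dot w^2}{2\mu}.$$
Both tend to $\phi/2$. From $\ddot w=(|r|^2-\dot S/2)w-\mu\dot w$ we obtain
$$\dot E=\dot w^2+|r|^2w^2,\qquad E(0)=0. \tag{9}$$

For the upper bound, differentiate $Y$ and complete two squares:
$$\dot Y=|r|^2\Big(\frac{2hw}\mu-w^2\Big)-\frac{\dot Sh\dot w}{\mu^2}-\dot w^2\le\frac{h^2}{\mu^2}\Big(|r|^2+\frac{\dot S^2}{4\mu^2}\Big).$$
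Since $|\dot S|\le4|r|$ and $\mu\ge\lambda\ge2$, this gives $\dot Y\le4|r|^2Y/\lambda$. As $Y(0)\le m^2$, the first claim follows.

For the lower bound, note that $S_0>1$ would imply $|r|\le e^{-t}$ and $Z\le1/2$. Hence $S_0\le1$ and $\mu\le\lambda+3$. For $t\le1$, Cauchy–Schwarz and (9) give $|\dot h|\le|w|\le\sqrt{E(1)}$. Therefore
$$h(0)^2\le2h(t)^2+2E(1).$$
Integrate over $[0,1]$, using $h^2\le\dot E+2(\lambda+3)E(1)$. The result is $\lambda m^2\le4(\lambda+4)E(1)$.

Finally, $E\le\frac{1+\mu}2(w^2+\dot w^2)$. With (9) and $|r|\le1$, this gives $\dot E\ge2|r|^2E/(\lambda+4)$. Integrating over $[1,\infty)$ proves the second claim. $\square$

**Part 2: large modes receive almost none of the source.**

Let $j=K^4n$ and
$$\Lambda=\max\{K^2\lambda_j,\ \gamma^{-1/2}/K\}\ge2 .$$
Call a mode *high* if $\lambda_i>\Lambda$ and *low* otherwise. Every high mode has $i<j$. We claim that w.h.p.
$$\sum_{\rm high}\phi_i\le K^{-2}. \tag{10}$$
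Under the first alternative in (2) there are no high modes, so assume the second. By (F2), w.h.p. the sum of $m_i^2$ over each of the blocks $(0,j]$, $(j,2j]$ and $(2j,3j]$ lies in $[\gamma,2K^4\gamma]$.

Suppose $Z\ge1$. If $\lambda_{2j}\ge1$, the lower bound of Lemma B.1, summed over the second block, gives
$$1\ge\frac\gamma{10}\,e^{2(Z-1)/(5\lambda_j)}.$$
Otherwise the third block has eigenvalues in $[e^{-2c_*\psi(\gamma)},1]$, and summing over it gives
$$1\ge\frac\gamma{10}\,e^{-2c_*\psi(\gamma)}e^{2(Z-1)/5}.$$
In every case, including $Z<1$,
$$Z\le1+\tfrac52(\lambda_j+1)\log(10/\gamma)+5c_*\psi(\gamma).$$
For small $\gamma_*$ it follows that
$$\frac{4Z}\Lambda\le\frac{10}{K^2}\log\frac{10}\gamma+K\sqrt\gamma\Big(4+10\log\frac{10}\gamma\Big)+\frac15\log\frac1\gamma\le\frac12\log\frac1\gamma .$$
The upper bound of Lemma B.1 now yields $\sum_{\rm high}\phi_i\le4K^4\sqrt\gamma$. This proves (10) for small $\gamma_*$.

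**Part 3: fine-tuning cannot shrink the source predictor.**

From now on $W,w,A,S$ denote the pretrained values, which are independent of $X$. Split $w=w_{\rm hi}+w_{\rm lo}$ by modes, and put $\beta_{\rm hi}=Ww_{\rm hi}$ and $\beta_{\rm lo}=Ww_{\rm lo}$. We have
$$A\beta_{\rm lo}=W(D+SI)w_{\rm lo}-S\beta_{\rm lo}+|w_{\rm lo}|^2\beta_s .$$
Hence (8) and (10) give
$$|\beta_{\rm hi}|\le1/K,\qquad |A\beta_{\rm lo}|\le\Lambda+3S. \tag{11}$$
Also $S(\Lambda+S)\ge\sum_{\rm low}\phi_i\ge1/2$, so $S\ge1/(4\Lambda)$.

Since $W^TW\succeq D$, we have $A\succeq\lambda_j\Pi_j$ for a rank $j$ projection $\Pi_j$ independent of $X$. Apply (F1) to $X$ and to its restriction to the range of $\Pi_j$. W.h.p., $|\Pi_jx|^2\ge K^4\gamma|x|^2/4$ for every $x$ in the row space. On the row space, the quadratic form of $A+SI$ is therefore bounded below by
$$\underline\lambda:=S+\frac{K^4\gamma\lambda_j}4\ \ge\ \frac{K^2\gamma\Lambda}4\ \ge\ \frac{K\sqrt\gamma}4. \tag{12}$$
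The middle inequality uses the second summand if $\Lambda=K^2\lambda_j$, and $S\ge1/(4\Lambda)$ otherwise.

Apply (6) to any point $\beta'$ of the fine-tuning trajectory, and put $\Delta=\beta'-\beta_s$. W.h.p. $|P\beta_s|\le2\sqrt\gamma$. Using $G^TG\succeq I$ and (4),
$$\underline\lambda|\omega|\le|P(A+SI)\omega|\le|P\beta'|+2\tau|P\beta_s|\le C\sqrt\gamma+4\sqrt\gamma\,|\omega| .$$
Since $\underline\lambda\ge10\sqrt\gamma$ and $\underline\lambda\ge S$, we conclude that
$$|\omega|\le C\sqrt\gamma/\underline\lambda\le C/K,\qquad |PA\omega|\le C\sqrt\gamma .$$
Equation (6) also gives $P_\perp\Delta=P_\perp A\omega+(\tau-1)P_\perp\beta_s$. Taking $\gamma_*\le K^{-2}$, we obtain
$$|\Delta-A\omega|\le|P\Delta|+|PA\omega|+|\omega|\le C/K .$$

By (F2), w.h.p. $|PA\beta_{\rm lo}|\le2\sqrt\gamma\,|A\beta_{\rm lo}|$. With (11), this gives
$$|\beta_s\cdot A\omega|\le|\beta_{\rm hi}||A\omega|+|PA\beta_{\rm lo}||\omega|\le\frac{|A\omega|}K+\frac{C\gamma(\Lambda+3S)}{\underline\lambda}.$$
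By (12), it follows that
$$|\beta_s\cdot\Delta|\le(|\Delta|+C)/K .$$
This holds simultaneously along the whole trajectory, and so at its limit points too.

For the selected point $\hat\beta=\beta_s+\Delta$, (F4) gives $|\nu\cdot\Delta|\le2\sqrt\gamma\,|\Delta|\le2|\Delta|/K$. Therefore
$$|\hat\beta-\beta_t|^2\ge2-2\cos\theta+|\Delta|^2-\frac{8|\Delta|+C}K\ge2-2\cos\theta-\frac CK .$$
By (4), $|\beta_{\rm sc}-\beta_t|^2\le1+C/K$. Choosing $K$ large completes the proof. $\blacksquare$

*Gaussian first layers.* Part 3 uses only (8), (10) and $Ww=\beta_s$. For an arbitrary initial head, interlacing gives $s_{i+1}^2\le\lambda_i\le s_i^2$ for $i<d$. Thus there are no high modes if $s_1\le10s_{C_*n}$. For a Gaussian matrix of width at least $C_*n$, with $C_*\gamma\le1/4$, this holds w.h.p. To see it, apply (F1) to the matrix and to the submatrix that keeps $C_*n$ indices of its shorter side.

### B.4 Proof of Theorems 3.3 and 4.1

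**Part 1: a common form for both depths.**

For $L=2$, set $W=W_1$ and $g=W_2$. For $L=3$, set
$$W=NW_1,\qquad Q=N^{-2}W_2,\qquad w=NW_3,\qquad g=Qw,$$
and rescale time by $N^2$. This gives $\dot w=Q^TW^Tr$ and $\dot Q=N^{-6}W^Trw^T$. At both depths,
$$\beta=Wg,\qquad \dot W=rg^T,\qquad \dot g=HW^Tr,\qquad \dot\beta=(|g|^2I+WHW^T)r. \tag{13}$$
Here $H=I$ for $L=2$, and $H=QQ^T+N^{-6}|w|^2I$ for $L=3$. In both cases $H(0)=\mathrm{diag}(B^2I_k,I_d)$.

Write $W=[MU,V]$ and $g=(b/M,v)$. Then $\beta=Ub+Vv$ and $\dot U=rb^T/M^2$. Run the matrix $\Gamma$ of Appendix B.1 through both phases, driven by the actual $r$, and put $(p,q)=\epsilon(\pi,\tau)$. Thus
$$\dot p=qr,\qquad \dot q=p\cdot r,\qquad q^2=\epsilon^2+|p|^2,\qquad q\le\epsilon e^{\ell}, \tag{14}$$
where $\ell=\int|r|\,dt$ is accumulated from the start of pretraining.

Let $\varrho=\gamma_0/K^3$ and $\bar\ell=C_0M^2\log(K/\gamma_0)$, with $C_0$ a large constant. We claim that for a suitable $N$ and every $\epsilon\in[0,1]$, the following hold as long as $\ell\le\bar\ell$:

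- **(a)** $\frac12I\preceq H\preceq2B^2I$.
- **(b)** $|\dot b-B^2M^2U^Tr|\le\varrho|r|$ and $\|U^TU-I-bb^T/(B^2M^4)\|\le\varrho$.
- **(c)** $|Vv-qp|\le\varrho$ and $\big||v|-|p|\big|\le\varrho$, and the singular values of $V$ lie in $[\epsilon-\varrho,q+\varrho]$.

If $H$ is constant, these hold with zero error. Indeed, the matrix in (b) is conserved, while $V=\epsilon G$ and $v=\epsilon\omega$, so (c) follows from (5). This settles $L=2$.

For $L=3$, we have $\frac d{dt}|w|^2=2\beta\cdot r\le C|r|$. This uses $|\beta|\le2$ in pretraining and (4) in fine-tuning. Thus $|w|^2\le C\bar\ell$. While $\|Q\|\le2B$,
$$|g|\le2B|w|,\qquad \|W\|\le2M+\bar\ell\max|g| .$$
With $R=BM\bar\ell$, all these quantities are at most $R^C$. Consequently $Q$ and $H$ change by at most $N^{-6}R^C$, and $\|Q\|$ cannot reach $2B$ if $N$ is large.

The equation for $\dot g$ therefore differs from the one with constant $H$ by at most $N^{-6}R^C|r|$. Direct integration bounds the errors in (b) by $N^{-6}R^C$. Grönwall's inequality gives
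$$\|V-\epsilon G\|+|v-\epsilon\omega|\le N^{-6}R^Ce^{\bar\ell}.$$
Since $\|\epsilon G\|$ and $|\epsilon\omega|$ are at most $e^{\bar\ell}$, the claim holds with
$$N=(Re^{\bar\ell}/\varrho)^C. \tag{15}$$

Parts 2 and 3 show that (a)–(c) imply $\ell\le CM^2\log(K/\gamma_0)$, with $C$ independent of $C_0$. Taking $C_0>C$ ensures that $\ell$ never reaches $\bar\ell$.

**Part 2: pretraining and the choice of $\epsilon$.**

Let $m=|U_0^T\beta_s|$, which tends to $\sqrt\kappa$ in probability. Rotate the first $k$ hidden coordinates so that only the first column $u_0$ of $U_0$ overlaps $\beta_s$.

The flow then involves only the input plane $\mathrm{span}(u_0,\beta_s)$, the first hidden coordinate, and the copy of that plane among the last $d$ hidden coordinates. All other weights stay fixed. Pretraining is therefore the same construction with $d=2$ and $k=1$. We study it as a function of $\epsilon\in[0,1]$ and $m\in[\sqrt\kappa/2,2\sqrt\kappa]$.

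Define
$$F=\frac{1-|r|^2}2=g\cdot W^Tr+\frac{|Wg|^2}2 .$$
By (13) and (a),
$$\dot F\ge|g|^2|r|^2+\tfrac12|W^Tr|^2. \tag{16}$$
If $|g|\le1$, then (b), (c) and (14) give $\|W\|\le CM$, so $F\le CM^2(|g|^2+|W^Tr|^2/2)$. If $|g|>1$, then $\dot F\ge|r|^2$. In both cases,
$$\dot F\ge cM^{-2}F(1-2F). \tag{17}$$

Initially $g=0$ and $|W^Tr|\ge Mm$. While $|g|\le1$, equation (13) gives
$$|\dot g|\le CB^2M,\qquad \Big|\frac d{dt}W^Tr\Big|\le CB^2M^3 .$$
Up to time $t_0=cm/(B^2M^2)$, we thus have $|g|\le1$ and $|W^Tr|\ge Mm/2$. By (16),
$$F(t_0)\ge cm^3/B^2\ge c(\gamma_0/K)^3 .$$
Integrating (17) from $t_0\le1$ gives
$$|r(t)|^2\le\min\{1,\ C(K/\gamma_0)^3e^{-ct/M^2}\}.$$
Hence pretraining converges to $\beta_s$, with $\ell\le CM^2\log(K/\gamma_0)$.

This convergence is uniform in $(\epsilon,m)$, so the final value $q_1(\epsilon,m)$ of $q$ is continuous. By (14), $q_1(0,m)=0$ and $q_1(\epsilon,m)\ge\epsilon$. We can therefore fix $\epsilon\in(0,q_*]$ with $q_1(\epsilon,\sqrt\kappa)=q_*$. It satisfies
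$$\epsilon\ge q_*e^{-\bar\ell}. \tag{18}$$

Denote the pretrained values by $U_1,b_1,p_1,q_1$. By continuity, w.h.p. $q_1\in[q_*/2,2q_*]$. Then (c) gives $\beta_s=U_1b_1+O(K^{-2})$. Together with (b), this implies
$$|b_1|\le3,\qquad U_1^TU_1=I+O(K^{-2}),\qquad U_1U_1^T\beta_s=\beta_s+O(K^{-2}). \tag{19}$$

**Part 3: fine-tuning converges along a short path.**

Apply (F3) to the span of $p_1$, $\beta_s$, $\beta_t$ and the columns of $U_1$. By (F2) inside $\beta_s^\perp$, w.h.p. $|U_1^T\nu|\le C\sqrt\kappa\le C/K$.

Given $X$ and $U_1$, the vector $U_1^TX^+\xi\in\mathbb R^k$ is centered Gaussian with covariance of norm at most $\|PU_1\|^2\|X^+\|^2\le C\gamma/d$. Its length is thus at most $C\sqrt{\gamma\kappa}\le C\gamma/K$ w.h.p. Altogether,
$$\begin{gathered}U_1^TPU_1=\gamma I+O(\gamma/K),\qquad U_1^TPp_1=O(\gamma/K),\\ U_1^T\beta_{\rm sc}=\gamma\cos\theta\,U_1^T\beta_s+O(\gamma/K).\end{gathered} \tag{20}$$

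During fine-tuning, $P_\perp U$ and $P_\perp p$ are constant. Since $\gamma\le1-\delta$, (F3) gives
$$q^2\ge\epsilon^2+|P_\perp p_1|^2\ge cq_*^2 .$$
By (c), and because $\varrho\le q_*/K^2$,
$$|v||r|+|V^Tr|\ge(q-2\varrho)|r|\ge cq_*|r| .$$
By (F1), $c\mathcal L\le|r|^2\le C\mathcal L$. So (13) and (a) give $\dot{\mathcal L}=-r\cdot\dot\beta\le-cq_*^2\mathcal L$. The initial loss is at most $C\gamma$. Fine-tuning therefore converges to an interpolator, and its contribution to $\ell$ is
$$\ell_2\le C\sqrt\gamma/q_*^2=C\sqrt\gamma\,M^2/K^2. \tag{21}$$

**Part 4: the large block acts as a linear probe.**

Consider an initial interval of fine-tuning on which $|b|\le C_1$. The constant $C_1\ge4$ is fixed below, and the constants $C$ do not depend on it. For large $K$, (20) and (21) give
$$\|U-U_1\|\le C_1\ell_2/M^2\le\sqrt\gamma/K,\qquad U^TPU=\gamma I+O(\gamma/K). \tag{22}$$
By (4) and (c), $q|Pp|\le CC_1\sqrt\gamma$.

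Let $\hat q$ and $\hat p$ be the maxima of $q$ and $|Pp|$ on the interval. The difference $q^2-|Pp|^2$ is a constant in $[0,4q_*^2]$, so the maxima occur at the same time. Hence
$$\hat q\hat p\le CC_1\sqrt\gamma,\qquad \hat q^2\le4q_*^2+CC_1\sqrt\gamma .$$

We now show that the two blocks stay nearly orthogonal on the data. We have
$$\frac d{dt}U^TPp=\frac{\dot q\,b}{M^2}+qU^Tr,\qquad |\dot q|\le\hat p|r| .$$
Using (b) and $B\ge1$,
$$\Big|\frac d{dt}\Big(U^TPp-\frac{qb}{B^2M^2}\Big)\Big|\le\Big(\frac{C_1\hat p}{M^2}+\frac{\hat q\varrho}{B^2M^2}\Big)|r| .$$
Integrate and multiply by $q$:
$$q|U^TPp|\le\hat q\,|U_1^TPp_1|+\frac{(2C_1+\varrho\ell_2)\hat q^2}{B^2M^2}+\frac{C_1\hat q\hat p\,\ell_2}{M^2}\le\frac{CC_1^2\gamma}K .$$
The last step uses (20), (21), and the following consequences of the parameter choices:
$$\varrho\ell_2\le\frac CK,\qquad \frac{q_*^2}{B^2M^2}=\frac{\gamma_0}{K^6},\qquad \frac{\sqrt\gamma}{B^2M^2}\le\frac{\sqrt{\gamma\gamma_0}}{K^4}\le\frac\gamma{K^4}.$$
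Multiplying $\beta=Ub+qp+O(\varrho)$ by $U^TP$ now gives
$$U^TP\beta=\gamma b+O(C_1^2\gamma/K). \tag{23}$$
The left side has norm at most $C\gamma$ by (4) and (22). Thus $|b|\le C+CC_1^2/K$. Choose $C_1$ and then $K$ so that this is below $C_1$. Then $|b|$ never reaches $C_1$, and (22) and (23) hold at all times.

**Part 5: the limit.**

At convergence, $P\beta=\beta_{\rm sc}$. Equations (4), (20), (22) and (23) give
$$b=\cos\theta\,U_1^T\beta_s+O(1/K).$$
Since $q\le C$ and $|p_1|\le2/K$, (19) implies
$$P_\perp\beta_{\rm ft}=P_\perp U_1b+qP_\perp p_1+O(\varrho)=\cos\theta\,P_\perp\beta_s+O(1/K).$$
With (7) and (F2), this proves (3) for large $K$.

The integer $K$ now depends only on $\delta$ and $\sigma$. For $L=2$, (18) bounds the condition number by $2Me^{\bar\ell}/q_*$, where $\bar\ell=C_0K^4\gamma_0^{-1/2}\log(K/\gamma_0)$. This is at most $e^{C^*\psi(\gamma_0)}$.

For $L=3$, we have $\bar\ell=C_0K^4\log(K/\gamma_0)$. By (15) and (18), each of $M$, $B$, $N$ and $1/\epsilon$ is then at most a fixed power of $1/\gamma_0$. $\blacksquare$

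### B.5 Proof of Theorem 3.4

In this proof, constants may also depend on $\gamma$ and $\theta$. The first network is that of Theorem 3.3 with $\gamma_0=\gamma$. The second is the same with $\epsilon=0$. Their initial weights differ by $\epsilon\le1/K$.

Part 2 of Appendix B.4 shows that both converge to $\beta_s$ and satisfy (19). In each, only the first column $u$ of $U$ moves, and only the first entry of $b$ is nonzero. Hence $uu^T=\beta_s\beta_s^T+O(K^{-2})$ after pretraining.

Let $\Pi_0$ project onto the other $k-1$ columns. These are common to both networks and orthogonal to $\beta_s$. Since $\|V\|$ and $|g|$ are $O(1/K)$, all four kernels equal
$$M^2\big(\Pi_0+\beta_s\beta_s^T+O(K^{-2})\big).$$
This proves the first two claims. Theorem 3.3 gives the transferability of the first network.

For the second network, $\beta=Ub$ and $\beta_s=U_1b_1$ exactly. Fine-tuning conserves $U^TPU-bb^T/M^4$. By (F3) and (19),
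$$|P\beta|^2=(\gamma+O(1/K))|b|^2+|b|^4/M^4 .$$
With (4), this gives
$$|b|\le C,\qquad |P\beta|^2=(\gamma+O(1/K))|b|^2. \tag{24}$$

We next show that this network interpolates. Its loss satisfies
$$\dot{\mathcal L}=-|b|^2|r|^2/M^2-M^2|U^Tr|^2 .$$
So $|U^Tr|\le C/M$ at some time $t\le1$. At that time $\|U-U_1\|\le C/M^2$, and hence $r\cdot(\beta-\cos\theta\,\beta_s)=O(1/M)$. Convexity in $\beta$ gives
$$\mathcal L(\beta)\le\mathcal L(\cos\theta\,\beta_s)+O(1/M)=\frac{|y|^2}{2d}-\frac\gamma2\cos^2\theta+O(1/M)+o(1).$$
For large $K$, the loss thereafter stays a constant below that of the zero predictor. Thus $|P\beta|\ge c$, and $|b|\ge c$ by (24). The loss then decays exponentially to zero.

At the limit, $P\beta=\beta_{\rm sc}=P\beta_t+\sigma X^+\xi$. The cross term in its squared norm is conditionally Gaussian with variance $O(1/d)$, so $|\beta_{\rm sc}|^2\ge\gamma-o(1)$. By (24), $|b|\ge1-O(1/K)$.

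Also $P_\perp\beta_{\rm ft}=P_\perp U_1b$ and $|U_1^T\beta_t|=\cos\theta+O(1/K)$. Equation (7) and (F3) yield
$$\mathcal T(\beta_{\rm ft})=2\beta_t^TP_\perp U_1b-|P_\perp U_1b|^2\le(1-\gamma)\big(2|b|\cos\theta-|b|^2\big)+O(1/K).$$
The function $2x\cos\theta-x^2$ decreases for $x\ge1$. Therefore
$$\mathcal T(\beta_{\rm ft})\le(1-\gamma)(2\cos\theta-1)+O(1/K),$$
and taking $K$ large completes the proof. $\blacksquare$
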